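# ADAM INDUCES CAUSE-ONLY PREDICTIONS AGAINST THE GRADIENT

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In a causal chain $\mathbf x\to y\to\mathbf z$, the descendant $\mathbf z$ records the label noise, so attending to it can lower the risk. We ask whether a standard optimizer can keep it out nevertheless. In two-key attention with a positional gate, SGD cannot, with or without momentum. We prove that Adam, with a constant step and no damping constant, can. The mechanism is a *momentum ratchet*, and we find its sharp threshold at both ends of the step-size range. For small steps and Gaussian data, Adam subtracts an explicit constant from each token's score. If the descendant alone scores below this constant, its attention vanishes exponentially fast, almost surely. For large steps and bounded data, the gate can stay shut when the fraction of samples that favor shutting it exceeds $(1-\rho)/(2-\rho)$, where $\rho=\beta_1/\sqrt{\beta_2}$. For Adam's defaults this is about one sample in eleven. In both regimes the cause-only predictor is an attractor of joint training, even when it is not a local minimum of the risk.

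## 1 INTRODUCTION

A feature caused by the label is useful in training and unreliable afterwards. It reveals noise that no cause can predict, but the mechanism producing it may change at test time. Anonymous (2026) argue that Transformers can discard such a feature unprompted, and call this Correlation Crowding-Out (CCO). They analyze a two-key attention model in which a softmax gate divides attention between a cause $\mathbf x$ and a descendant $\mathbf z$.

In their analysis, gradient descent closes the gate while the head is underfitted, and the gate is frozen while the head is fitted. The freezing matters. Once the head is fitted, the residual is the label noise. If the descendant's prediction is positively correlated with that noise, descending the risk reopens the gate. Meanwhile, their BERT and CelebA experiments use Adam or AdamW rather than gradient descent. This raises a question:

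*Can a standard optimizer keep the gate shut although opening it would lower the risk?*

We show that Adam can. Near saturation, the gate's gradient is exponentially small in its logit. Every move of the logit therefore rescales later gradients, and with them Adam's denominator. Momentum pointing toward saturation travels farther than momentum pointing away. This turns gradient noise, even symmetric noise, into a drift that can overcome the gradient.

### 1.1 Our Contribution

- We identify the momentum ratchet and find its sharp small-step threshold. When both tokens survive, we also compute the long-run attention (Theorem 1).
- We find the sharp large-step threshold, which depends on the data only through sign probabilities (Theorem 2).
- We show that the ratchet makes cause-only prediction stable under joint training and robust to shifts of $y\to\mathbf z$ (Theorem 3, Corollary 1).

## 2 RELATED WORK

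**Spurious Features and Attention Saturation.** Networks trained by SGD tend to learn and retain shortcuts (Qiu et al., 2024; LaBonte & Muthukumar, 2026). Preconditioning empirically changes how much they rely on them (Zhang & Liu, 2026). Gradient descent can saturate attention (Tarzanagh et al., 2023; Varre et al., 2026), but in those results the loss decreases along the way. Entropy collapse and logit growth are also documented training instabilities (Zhai et al., 2023; Wortsman et al., 2024). We take our model from Anonymous (2026) and use none of their theorems. Their Condition 2 is designed to make every sample push toward the cause, whereas a minority suffices to hold our gate shut.

**Implicit Bias of Noise and of Adam.** SGD noise can pull parameters onto invariant sets at finite distance (Chen et al., 2023), and heterogeneous batches can remove spurious features in matrix sensing (Xu et al., 2024). A saturated softmax lies at infinity, where this kind of collapse fails (Proposition 1).

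Reddi et al. (2018) showed that Adam (Kingma & Ba, 2015) can move against the mean gradient when rare gradients are large. That effect needs no momentum and is of first order in the step. It is captured by the Adam vector field of Dereich & Jentzen (2024). In our Gaussian setting that field points downhill, and the ratchet is the next-order term.

Expanding Adam's memory in the step size is an idea we take from Cattaneo et al. (2024) and Cattaneo & Shigida (2025), who obtain finite-horizon approximations. Li et al. (2025) derive Adam's slow dynamics near a manifold of minimizers. To our knowledge, the thresholds below and the almost-sure saturation against the gradient are new.

## 3 THE MOMENTUM RATCHET: A PHENOMENOLOGY IN ATTENTION TRAINING

Suppose the gate already leans toward the cause. Adam then treats two kinds of samples differently.

**(I) Coasting.** A sample favoring the cause closes the gate further. Later gradients are smaller, the denominator shrinks, and the momentum left by this sample is amplified.

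**(II) Braking.** A sample favoring the descendant opens the gate. Later gradients are larger, the denominator grows, and this sample's momentum is cut short.

### 3.1 Why the Ratchet Wins

Let $q$ be the attention on the descendant. The mean and the standard deviation of the gate's gradient are both proportional to $q$. Adam divides this factor out. The pull of the gradient and the push of the ratchet therefore both stay constant as $q\to0$, and the larger one wins at a linear speed in the logit.

### 3.2 The Ratchet Needs Both Momentum and Normalization

Without normalization, the gate cannot close against the mean gradient (Proposition 1). Without momentum, our small-step threshold is zero and our large-step threshold is a simple majority.

## 4 THEORETICAL ANALYSIS OF THE MOMENTUM RATCHET

### 4.1 Problem Setup

#### 4.1.1 Data Generative Process

We use the chain
$$y=\mathbf x^\top(\mathbf w^*)^{\odot2}+\epsilon,\qquad \mathbf z=f(y)+\boldsymbol\xi,\qquad \mathbf w^*\in\{0,1\}^d\setminus\{\mathbf 0\}.$$
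Here $\mathbf x,\epsilon,\boldsymbol\xi$ are independent and have densities, $\mathbb E[\mathbf x\mathbf x^\top]$ is diagonal, $\mathbb E\epsilon=0$, and $\mathbb E\epsilon^2=\sigma^2$. The chain is *Gaussian* if these variables are centered Gaussians and $f$ is linear. It is *bounded* if $(\mathbf x,y,\mathbf z)$ is bounded.

#### 4.1.2 Model Architecture

The tokens are $(\mathbf s_1,\mathbf x)$ and $(\mathbf s_2,\mathbf z)$, with fixed encodings $\mathbf s_1\ne\mathbf s_2$. The query has a positional part $\mathbf u_{\rm pos}$ and a content part $\mathbf u$. Put $b=\mathbf u_{\rm pos}^\top(\mathbf s_1-\mathbf s_2)$. A head $\mathbf w$, always assumed nonzero, gives token predictions $y_{\mathbf x}=\mathbf x^\top\mathbf w^{\odot2}$ and $y_{\mathbf z}=\mathbf z^\top\mathbf w^{\odot2}$. The model is
$$p=\frac1{1+e^{-b-\mathbf u^\top(\mathbf x-\mathbf z)}},\qquad q=1-p,\qquad \hat y=p\,y_{\mathbf x}+q\,y_{\mathbf z},$$
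with loss $\frac12(y-\hat y)^2$.

The gradient in $\mathbf u_{\rm pos}$ is a multiple of $\mathbf s_1-\mathbf s_2$. Coordinatewise Adam with learning rate $\eta$ is therefore exactly scalar Adam on $b$ with step $h=\eta\|\mathbf s_1-\mathbf s_2\|_1$. We omit bias correction and the damping constant, and assume
$$0<\beta_2<1,\qquad 0\le\rho:=\beta_1/\sqrt{\beta_2}<1.$$

**Algorithm 1** (Adam on the two-key gate). Start from any $b_1$ and from $m_0=v_0=0$. For $t=1,2,\dots$:

1. Draw a fresh sample and set $g_t=p_tq_t(y-\hat y_t)(y_{\mathbf x}-y_{\mathbf z})$, the negative gradient in $b$.
2. Set $m_t=\beta_1m_{t-1}+(1-\beta_1)g_t$ and $v_t=\beta_2v_{t-1}+(1-\beta_2)g_t^2$.
3. Set $b_{t+1}=b_t+h\,m_t/\sqrt{v_t}$.

Each theorem specifies how $\mathbf w_t$ and $\mathbf u_t$ move. They are always *predictable*, meaning determined before sample $t$ is drawn.

#### 4.1.3 Dominance Conditions

**Scores.** For a Gaussian chain, let $N$ be $y_{\mathbf x}-y_{\mathbf z}$ scaled to unit variance. Orthogonal projection gives an independent standard Gaussian $N'$ and numbers $\varsigma>0,\kappa_{\mathbf x},\kappa_{\mathbf z}$ with
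$$y-y_{\mathbf x}=\varsigma(N'-\kappa_{\mathbf z}N),\qquad y-y_{\mathbf z}=\varsigma(N'+\kappa_{\mathbf x}N),\qquad \kappa_{\mathbf x}+\kappa_{\mathbf z}>0.\tag{1}$$
We call $\kappa_{\mathbf x}$ and $\kappa_{\mathbf z}$ the tokens' *scores*. For $\mathbf u=\mathbf 0$ the risk is $\frac12\varsigma^2[1+(q\kappa_{\mathbf x}-p\kappa_{\mathbf z})^2]$. When both scores are positive, it is minimized at
$$q^*=\frac{\kappa_{\mathbf z}}{\kappa_{\mathbf x}+\kappa_{\mathbf z}},$$
and discarding the descendant multiplies it by $1+\kappa_{\mathbf z}^2$. The cause is the better single predictor exactly when $\kappa_{\mathbf x}>\kappa_{\mathbf z}$.

Let $(\chi_j)_{j\in\mathbb Z}$ be independent copies of $NN'$. Put $M_j=(1-\beta_1)\sum_{k\ge0}\beta_1^k\chi_{j-k}$ and $V_j=(1-\beta_2)\sum_{k\ge0}\beta_2^k\chi_{j-k}^2$, and define
$$A=(1-\beta_1)\sum_{j\ge0}\beta_1^j\,\mathbb E\frac{\chi_0^2}{\sqrt{V_j}},\qquad 
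\Gamma=\sum_{j\ge1}\beta_1^j\,\mathbb E\!\left[\frac{M_0^2}{\sqrt{V_0V_j}}\Big(1-\frac{\beta_2^jV_0}{V_j}\Big)\right],\qquad \tau=\frac{h\Gamma}{A}.\tag{2}$$
Both series have terms of size $O(\rho^j)$. Since $V_j>\beta_2^jV_0$, we have $\Gamma>0$ whenever $\beta_1>0$.

**Condition 1** (margin $\delta>0$). *At $\mathbf w^*$, $\ \kappa_{\mathbf z}\le\tau-\delta h$ and $\kappa_{\mathbf x}\ge\tau+\delta h$.*

**Votes.** For a bounded chain, define
$$\mathsf P_{\mathbf x}(\mathbf w)=\Pr(y_{\mathbf x}\text{ lies between }y\text{ and }y_{\mathbf z}),\qquad \mathsf P_{\mathbf z}(\mathbf w)=\Pr(y_{\mathbf z}\text{ lies between }y\text{ and }y_{\mathbf x}).$$
When a token has almost all the attention, this is the probability that a sample pushes for still more. Let
$$\mathsf P^*=\frac{1-\rho}{2-\rho}.$$

**Condition 2.** *$\mathsf P_{\mathbf z}(\mathbf w)<\mathsf P^*<\mathsf P_{\mathbf x}(\mathbf w)<1$.*

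### 4.2 Main Result

We begin with an elementary baseline.

**Proposition 1.** *Consider a Gaussian or bounded chain with $\mathbb E[\epsilon\,y_{\mathbf z}]>0$ at $\mathbf w^*$, and let $\mathbf u=\mathbf 0$. Replace step 3 by $b_{t+1}=b_t+hm_t$. For every $h>0$, $\beta_1\in[0,1)$ and predictable head, $\Pr(q_t\to0,\ \mathbf w_t\to\mathbf w^*)=0$.*

For a Gaussian chain the hypothesis says that $\kappa_{\mathbf z}>0$. Adam moves this threshold from $0$ to $\tau$.

**Theorem 1 (Small steps).** *For every $\delta>0$ there is $h_0=h_0(\beta_1,\beta_2,\delta)>0$ such that the following holds for $h\le h_0$, every Gaussian chain and every $b_1$. Take $\mathbf u=\mathbf 0$ and evaluate the scores at $\mathbf w^*$.*

*(i) If Condition 1 holds and $\mathbf w_t\equiv\mathbf w^*$, then almost surely $q_t\le\exp(-A\delta h^2t/2)$ for all large $t$.*

*(ii) If $\kappa_{\mathbf z}\ge\tau+\delta h$, then $\Pr(q_t\to0,\ \mathbf w_t\to\mathbf w^*)=0$ for every predictable head.*

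*(iii) If both scores lie in $[\tau+\delta h,\ h/\delta]$ and $\mathbf w_t\equiv\mathbf w^*$, then almost surely every limit point of $\frac1n\sum_{t\le n}q_t$ is within $\delta$ of*
$$\bar q=\frac{\kappa_{\mathbf z}-\tau}{(\kappa_{\mathbf x}-\tau)+(\kappa_{\mathbf z}-\tau)}.$$

Comparing $\bar q$ with $q^*$ shows that Adam subtracts $\tau$ from each score before normalizing. The thresholding resembles sparsemax (Martins & Astudillo, 2016), but here the optimizer produces it.

**Theorem 2 (Large steps).** *Consider a bounded chain and compact sets $\mathcal W\not\ni\mathbf 0$ and $\mathcal C$. For all sufficiently large $h$, the following holds for every $b_1$ and every predictable sequence $(\mathbf w_t,\mathbf u_t)\in\mathcal W\times\mathcal C$.*

*(i) If Condition 2 holds on $\mathcal W$, then $\liminf_t b_t/t>0$ almost surely. The attention on the descendant thus vanishes exponentially fast, uniformly over the support of the data.*

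*(ii) If $\mathsf P_{\mathbf x}<\mathsf P^*$ on $\mathcal W$, then $\Pr(b_t\to+\infty)=0$.*

For $(\beta_1,\beta_2)=(0.9,0.999)$ we get $\mathsf P^*\approx0.0905$. Ten samples in eleven may push to reopen the gate, and it still closes. The content query may be trained too, for example by AdamW, whose weight decay keeps it bounded.

**Role of Positional Encodings.** Because $h=\eta\|\mathbf s_1-\mathbf s_2\|_1$, long encodings give the gate a large step even at a small learning rate.

**Theorem 3 (Joint training).** *Assume one of the following.*

- *The chain is Gaussian, $\mathbf u=\mathbf 0$, Condition 1 holds, and $h$ is small in terms of $\beta_1,\beta_2,\delta$.*
- *The chain is bounded, $\mathbf u_t$ stays in a compact set, Condition 2 holds at $\mathbf w^*$, and $h$ is large.*

*Train the head on the same samples by*
$$\mathbf w_{t+1}=\mathbf w_t+\frac{1}{t+t_0}(y-\hat y_t)(p_t\mathbf x+q_t\mathbf z)\odot\mathbf w_t.$$
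*There is $r>0$ such that, for every $b_1$ and $\|\mathbf w_1-\mathbf w^*\|\le r$,*
$$\Pr\big(\liminf_t b_t/t>0\ \text{ and }\ \mathbf w_t\to\mathbf w^*\big)\to1\qquad\text{as }t_0\to\infty.$$

**Corollary 1 (Robustness to $y\to\mathbf z$ shifts).** *On the event in Theorem 3, the test risk converges to $\sigma^2/2$ when $\mathbf z$ is replaced by any square-integrable $\mathbf z'$.*

## 5 FURTHER DISCUSSION

**Positioning of the Ratchet.** Adam has no knowledge of causality. Exchanging the tokens in Theorem 1 shows that a sufficiently dominant descendant crowds out the cause. What the ratchet does is turn a predictive advantage into exclusion. This gives a mechanism for the thesis of Anonymous (2026) that needs no frozen gate, and it is consistent with their advice to use large steps.

**Limits of the Analysis.** We use one sample per step and a constant gate step. Theorem 1 keeps the content query at zero, and Theorem 3 is local in the head. We do not determine the threshold at intermediate $h$. With a positive damping constant, Adam becomes momentum SGD once gradients fall below that constant. We then expect the attention to level off near that scale instead of vanishing, but we do not prove this.

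## 6 EXAMPLES

We give three closed-form examples and report no experiments. In a Gaussian chain at $\mathbf w^*$, write $y_{\mathbf z}=\gamma y+\zeta$ with $\zeta$ independent of $(\mathbf x,y)$. Let $D^2=(1-\gamma)^2\operatorname{Var}(y_{\mathbf x})+\operatorname{Var}(\zeta)$. Then (1) gives
$$\kappa_{\mathbf z}=\frac{\gamma\sigma}{D},\qquad \kappa_{\mathbf x}=\frac D\sigma-\frac{\gamma(1-\gamma)\sigma}{D}.$$
Every pair of positive scores occurs: take $\gamma=\kappa_{\mathbf z}(\kappa_{\mathbf x}+\kappa_{\mathbf z})/(1+\kappa_{\mathbf z}^2)$ and $D=\gamma\sigma/\kappa_{\mathbf z}$. Assume $\beta_1>0$.

**Strong causal correlation.** Fix $\gamma>0$ and $D$. As $h\to0$, Theorem 1 places the transition to cause-only prediction at the label noise
$$\sigma_c=(1+o(1))\,\frac{h\Gamma D}{A\gamma}.$$
Under SGD, no positive noise level is small enough.

**A narrow advantage.** Let $\kappa_{\mathbf z}=0.98\tau$ and $\kappa_{\mathbf x}=1.02\tau$. The best gate for the head $\mathbf w^*$ gives the descendant 49% of the attention. For all small $h$, Adam gives it none in the limit.

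**A very useful descendant.** For Gaussians, (1) gives $\mathsf P_{\mathbf x}=\operatorname{arccot}(\kappa_{\mathbf z})/\pi$ and $\mathsf P_{\mathbf z}=\operatorname{arccot}(\kappa_{\mathbf x})/\pi$. With default Adam, Condition 2 becomes
$$\kappa_{\mathbf z}<\cot(\pi\mathsf P^*)\approx3.42<\kappa_{\mathbf x}.$$
Take scores $3.3$ and $3.5$, and truncate $\mathbf x,\epsilon,\boldsymbol\xi$ far out so that the chain is bounded. At large steps, Adam discards a descendant that would divide the risk by more than eleven.

## 7 CONCLUSION

Adam can hold an attention gate shut against the gradient. At small steps it soft-thresholds the tokens' scores, and at large steps it lets a fixed minority of samples keep a token out. When the cause dominates in the sense of Condition 1 or 2, cause-only prediction is a stable outcome of joint training.

## A APPENDIX

We write $\mathbb E_t$ and $\Pr_t$ for conditioning on everything before sample $t$. Constants $c,C>0$ may change from line to line. A random variable $T$ is *uniformly tight* if $\Pr(T>s)\to0$ as $s\to\infty$, uniformly over the predictable sequences allowed, with $h$ and $b_1$ fixed.

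### A.1 Proof of Proposition 1

We have
$$\mathbb E_tg_t=p_tq_t\big(\mathbb E_t[(y-y_{\mathbf x})(y_{\mathbf x}-y_{\mathbf z})]+q_t\mathbb E_t(y_{\mathbf x}-y_{\mathbf z})^2\big).$$
On the event in question, the bracket tends to $-\mathbb E[\epsilon y_{\mathbf z}]<0$. So eventually $\mathbb E_tg_t\le-cq_t$ and $\mathbb E_tg_t^2\le Cq_t$.

A locally square-integrable martingale converges where its predictable variation is finite, and is $o$ of that variation elsewhere. Hence the sums $S_n=\sum_{t\le n}g_t$ are almost surely bounded above on this event. Then so is $b_{n+1}=b_1+h(1-\beta_1)\sum_{j<n}\beta_1^jS_{n-j}$, which contradicts $q_n\to0$. □

### A.2 Proof of Theorem 1

We state a drift formula, deduce the theorem, and then prove the formula in three stages. By (1),
$$g_t=p_tq_t\Sigma_tX_t,\qquad X_t=N_t(N_t'+\nu_tN_t),\qquad \nu_t=q_t\kappa_{\mathbf x}-p_t\kappa_{\mathbf z}.\tag{3}$$
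The scores and $\Sigma_t=\varsigma\|y_{\mathbf x}-y_{\mathbf z}\|_{L^2}$ are evaluated at $\mathbf w_t$. The pair $(N_t,N_t')$ is standard Gaussian and independent of the past. Put $\Psi_t=\nu_t+\tau(p_t-q_t)$.

**Lemma 1 (Drift).** *Fix $C_0,\delta>0$, and let $h$ be small in terms of $\beta_1,\beta_2,C_0,\delta$. Let $g_t$ and $X_t$ be as in (3), with arbitrary predictable $\Sigma_t>0$ and $\nu_t$. Consider the event that, for all large $t$,*
$$|\log(\Sigma_{t+1}/\Sigma_t)|\le h^2,\qquad |\nu_{t+1}-\nu_t|\le C_0h(|\nu_t|+h).\tag{4}$$
*Almost surely on this event there are $T<\infty$ and numbers $\Phi_t$ with*
$$\Big|b_n-b_1-h\sum_{t<n}\Phi_t\Big|\le T+h^{5/2}n\qquad\text{for all }n,\tag{5}$$
*and the following properties.*

*(a) $\Phi_t=A\Psi_t+o(h)$, uniformly over times with $|\nu_t|\le C_0h$.*

*(b) $\Phi_t\operatorname{sgn}\Psi_t\ge\frac34A\delta h$ whenever $|\Psi_t|\ge\delta h$.*

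*If (4) holds surely for all $t$, then $T$ is uniformly tight.*

**Proof of Theorem 1.** In (i) and (iii), $\Sigma_t$ is constant and $\kappa_{\mathbf z}\le Ch$. Adam's steps have size $O(h)$, by (6) below, so $|q_{t+1}-q_t|\le Chq_t$. Since $q_t(\kappa_{\mathbf x}+\kappa_{\mathbf z})=\nu_t+\kappa_{\mathbf z}$, condition (4) holds. Also
$$\Psi_t=q_t(\kappa_{\mathbf x}-\tau)-p_t(\kappa_{\mathbf z}-\tau).$$

(i) Condition 1 gives $\Psi_t\ge\delta h$ for every value of the gate. By (b) and (5), $b_n\ge A\delta h^2n/2$ eventually. Finally $q_n\le e^{-b_n}$.

(ii) On the event in question $\Sigma_t$ and $\nu_t$ converge, so (4) holds eventually. Moreover $\Psi_t\to\tau-\kappa_{\mathbf z}\le-\delta h$. Lemma 1 with $\delta/2$ gives $b_n\to-\infty$, a contradiction.

(iii) There is $B=B(\delta)$ such that $\Psi_t\operatorname{sgn}b_t\le-\delta h/2$ whenever $|b_t|\ge B$. By (b) with $\delta/2$, the signs of $\Phi_t$ and $b_t$ are then opposite. Apply (5) at time $n$ and just after the last preceding visit to $[-B,B]$, or at the start if there was none. This gives $\limsup|b_n|/n\le2h^{5/2}$, and hence $\limsup|\frac1n\sum_{t<n}\Phi_t|\le3h^{3/2}$. By (a),
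$$\Phi_t=A(\kappa_{\mathbf x}+\kappa_{\mathbf z}-2\tau)(q_t-\bar q)+o(h).$$
The coefficient of $q_t-\bar q$ is at least $2A\delta h$, and the claim follows. □

**Proof of Lemma 1.** First suppose that (4) holds surely for all $t$. Let $U_t=m_t/\sqrt{v_t}$ and $K=\lceil\log^2h\rceil$. For a window $(x_0,\dots,x_K)$, most recent entry first, define
$$V=(1-\beta_2)\sum_k\beta_2^kx_k^2,\qquad \alpha_k=\frac{(1-\beta_1)\beta_1^kx_k}{\sqrt V},\qquad \omega_k=\frac{(1-\beta_2)\beta_2^kx_k^2}{V},\qquad \mathcal U=\sum_k\alpha_k.$$
For windows of any length,
$$|\alpha_k|\le C\rho^k,\qquad \sum_k\omega_k=1.\tag{6}$$
In particular $|\mathcal U|\le C$ and $|U_t|\le C$.

Write $\partial_k=x_k\,\partial/\partial x_k$. Then $\partial_j\alpha_k=\alpha_k(\mathbf 1_{j=k}-\omega_j)$ and $\partial_j\omega_k=2\omega_k(\mathbf 1_{j=k}-\omega_j)$. Therefore
$$\partial_k\mathcal U=\alpha_k-\mathcal U\omega_k,\qquad \sum_k|\partial_k\mathcal U|+\sum_{j,k}|\partial_j\partial_k\mathcal U|\le C.\tag{7}$$

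#### A.2.1 Stage 1: A Pathwise Expansion

Let $\tilde N_t=(N_t'+\nu_tN_t)/\sqrt{1+\nu_t^2}$ and $Q_t=N_t^2+N_t'^2$. Each of the sequences $(N_t)$, $(\tilde N_t)$, $(Q_t)$ is i.i.d., with a fixed law. Call $t$ *good* if
$$|N_t|\ge h^3,\qquad |\tilde N_t|\ge h^3,\qquad \sum_{K<k<t}\beta_2^{k/2}Q_{t-k}^2\le h^{15}.$$
The third requirement fails at most $Ch^{-15}\beta_2^{K/2}\sum_{t\le n}Q_t^2$ times up to $n$. By the strong law, the number of bad times up to $n$ is at most $Ch^3n$ plus a uniformly tight variable.

We have $|g_t|=p_tq_t\Sigma_t\sqrt{1+\nu_t^2}\,|N_t\tilde N_t|$ and $|N_t\tilde N_t|\le Q_t$. By (4), the logarithm of the prefactor changes by $O(h)$ per step. So at a good time, gradients older than $K$ steps make up a fraction at most $h^3$ of $v_t$. By (6), their contribution through the numerator of $U_t$ is $O(\rho^K)$. Thus
$$U_t=\mathcal U(g_t,\dots,g_{t-K})+O(h^3).$$

The function $\mathcal U$ is scale invariant, so we may replace $g_{t-k}$ by $X_{t-k}e^{D_k}$, where
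$$D_k=\log\frac{p_{t-k}q_{t-k}\Sigma_{t-k}}{p_tq_t\Sigma_t}=O(hK).$$
Put $U_t^0=\mathcal U(X_t,\dots,X_{t-K})$. By (7), $U_t=U_t^0+O(hK)$ at good times.

Let $s=t-2K\ge1$. Since $\frac{d}{db}\log(pq)=q-p$,
$$D_k=h(p_s-q_s)\sum_{j=1}^kU_{t-j}+O(h^2K^2).$$
If $t-K,\dots,t$ are all good, Taylor's theorem and (7) now give
$$U_t=U_t^0+h(p_s-q_s)G_t+O(h^2K^2),\qquad G_t=\sum_{k=1}^K\partial_k\mathcal U(X_t,\dots,X_{t-K})\sum_{j=1}^kU_{t-j}^0.\tag{8}$$
At other times the error in (8) is $O(1)$. Both $U_t^0$ and $G_t$ are functions of $X_s,\dots,X_t$, and $|G_t|\le CK$.

#### A.2.2 Stage 2: Expectations for Independent Inputs

Let $P_\nu$ be the law of $N(N'+\nu N)$. Conditioning on $N$ shows that its density is $e^{\nu x}$ times an even function. So the conditional mean of its sign, given its magnitude $|x|$, is $\tanh(\nu|x|)$. For i.i.d. inputs with this law,
$$F_K(\nu):=\mathbb E\,\mathcal U=\sum_{k\le K}\mathbb E\big[|\alpha_k|\tanh(\nu|x_k|)\big].$$
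This function is odd, and
$$\frac{F_K(\nu)}{\nu}\to A\quad\text{as }K\to\infty,\ \nu\to0;\qquad F_K(\nu)\ge c\min(\nu,1)\quad\text{for }\nu\ge0.\tag{9}$$
The limit follows from (6) by dominated convergence. For the lower bound, keep the term $k=0$. With probability bounded below, $x_0\ge\sqrt{1+\nu^2}$ and $\sum_{k\ge1}\beta_2^kx_k^2\le C(1+\nu^2)$. On that event $|\alpha_0|\ge c$.

Let $\Gamma_K$ be the mean of $G_t$ for i.i.d. inputs with law $P_0$. Its $k$th term is bounded by
$$Ck\big(\rho^k+\beta_2^{k/4}|x_k/x_0|^{1/2}\big),$$
because $\omega_k\le\min(1,\beta_2^kx_k^2/x_0^2)$. These bounds have summable expectations. Dominated convergence and an exchange of sums give
$$\Gamma_K\to\sum_{j\ge1}\mathbb E\left[\frac{M_{-j}}{\sqrt{V_{-j}}}\left(\frac{\beta_1^jM_{-j}}{\sqrt{V_0}}-\frac{M_0}{\sqrt{V_0}}\cdot\frac{\beta_2^jV_{-j}}{V_0}\right)\right].$$
In the $j$th term, condition on all magnitudes and on the signs up to time $-j$. The later signs are fair, so $M_0$ may be replaced by $\beta_1^jM_{-j}$. By stationarity, the limit is the constant $\Gamma$ of (2).

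#### A.2.3 Stage 3: Averaging

Diagonalizing the quadratic form shows that $P_\nu$ is the law of $\frac12(e^\vartheta Z_1^2-e^{-\vartheta}Z_2^2)$. Here $\vartheta=\operatorname{arsinh}\nu$, and $Z_1,Z_2$ are independent standard Gaussians. Comparing Gaussians of different variances gives $\|P_\nu-P_{\nu'}\|_{\rm TV}\le C|\vartheta-\vartheta'|$.

Put $\mu_s=h+\min(|\nu_s|,1)$. By (4), $|\vartheta_j-\vartheta_s|\le ChK\mu_s$ for $s\le j\le t$. Couple one step at a time. Given the past before $s$, the law of $(X_s,\dots,X_t)$ is then within total variation $ChK^2\mu_s$ of $P_{\nu_s}^{\otimes(2K+1)}$. It is also within $CK\mu_s$ of $P_0^{\otimes(2K+1)}$. Consequently
$$\Phi_s:=\mathbb E_s\big[U_t^0+h(p_s-q_s)G_t\big]=F_K(\nu_s)+h\Gamma_K(p_s-q_s)+O(hK^2\mu_s).\tag{10}$$

The differences $U_t^0+h(p_s-q_s)G_t-\Phi_s$ are bounded. They form a martingale difference sequence along each residue class of $t$ modulo $2K+1$. By Azuma's inequality, their sum up to $n$ is at most $h^2n$ in absolute value, plus a uniformly tight variable. The errors in (8) total at most $C(h^2K^2+Kh^3)n$, plus such a variable. Multiplying by $h$ proves (5).

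Since $h\Gamma=A\tau$, equations (9) and (10) give $\Phi_s=A\Psi_s+o(h)$ for $|\nu_s|\le C_1h$, with $C_1$ any fixed constant. This proves (a), and also (b) in that range. If $|\nu_s|>C_1h$ and $C_1$ is large, then $\Psi_s$ has the sign of $\nu_s$, and
$$\Phi_s\operatorname{sgn}\nu_s\ge\tfrac c2\min(|\nu_s|,1)-Ch\ge A\delta h.$$
This completes (b).

Finally, suppose (4) holds only eventually. Fix $t_1$, and freeze $(\Sigma_t,\nu_t)$ from the first time after $t_1$ at which (4) would fail. The modified sequences are predictable and satisfy (4) from $t_1$ on. Gradients before $t_1$ make up an exponentially decaying fraction of $v_t$ at good times, so they affect only $T$. For $s<t_1$, define $\Phi_s$ by (10) without the error term. Taking the union over $t_1$ proves the lemma. □

### A.3 Proof of Theorem 2

In this subsection write $g_t=e^{-|b_t|}X_t$. As a function of $(b,\mathbf w,\mathbf u)$ and the sample, $X$ is bounded and extends continuously to $b=\pm\infty$. Adam is invariant under rescaling all gradients, so we may assume $|X|\le1$.

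For each parameter value and almost every $(\mathbf x,\mathbf z)$, $X$ is a nonconstant affine function of $y$. Hence it has no atoms. Compactness of $[-\infty,\infty]\times\mathcal W\times\mathcal C$ then gives
$$\Pr\nolimits_t(X_t\in I)\to0\quad\text{uniformly, as the length of the interval }I\text{ tends to }0,\tag{11}$$
since otherwise a limiting parameter would have an atom. For the same reason $\Pr(X>0)$ is continuous in the parameters. It equals $\mathsf P_{\mathbf x}$ at $b=+\infty$ and $1-\mathsf P_{\mathbf z}$ at $b=-\infty$. It is always at least $\mathsf P_{\mathbf x}$, because
$$(y-\hat y)(y_{\mathbf x}-y_{\mathbf z})=(y-y_{\mathbf x})(y_{\mathbf x}-y_{\mathbf z})+q(y_{\mathbf x}-y_{\mathbf z})^2.$$

**Lemma 2 (Block drift).** *Assume $|X_t|\le1$ and (11). Suppose that $\mathsf P_-\le\Pr_t(X_t>0)\le\mathsf P_+<1$ whenever $b_t\ge B_0$, where $B_0\ge0$. For all large $h$, and then all large $n$, there is $B_1$ such that, for $t\ge2$ and $b_t\ge B_1$,*
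$$\mathbb E_t[b_{t+n}-b_t]\ge1\ \text{ if }\mathsf P_->\mathsf P^*,\qquad \mathbb E_t[b_{t+n}-b_t]\le-1\ \text{ if }\mathsf P_+<\mathsf P^*.$$

**Proof of Theorem 2.** In (ii), the block increments are bounded and have mean at most $-1$ above $B_1$. So $b_t$ returns below $B_1$ infinitely often.

In (i), apply Lemma 2 to $b$ and to $-b$. Every block starting with $|b_t|\ge B_1$ then has mean increment at least $1$. Constants in this argument may depend on $h$. Fix a large $B_2$ and consider three regions.

1. *From $b_t\ge B_2$,* start an attempt. It fails at the first $j$ with $b_{t+jn}<B_1+j/2$. By Azuma's inequality, failure at block $j$ has probability at most $e^{-c(B_2-B_1)-cj}$. So the attempt succeeds with probability at least $1/2$.
2. *From $b_t\le-B_1$,* optional stopping shows that $b$ exceeds $-B_1$ within expected time $C(1+|b_t|)$.
3. *From $|b_t|\le B_2$,* consider consecutive draws $X\ge c$. Each has probability at least $c$, by (11). Under these draws the negative part of the step decays geometrically, so $b$ stays above a constant $-B_3\le-B_2$. While $b\le B_2$ we have $g\ge ce^{-B_3}$. Since $|m|\le1$ and $v\le1$, boundedly many such draws take $b$ above $B_2$.

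Cycling through these cases gives rounds that each succeed with probability bounded below. Failed rounds have bounded expected length. Hence
$$b_t\ge ct-T\quad\text{for all }t,\text{ with }T\text{ uniformly tight}.\tag{12}$$
This proves (i). □

**Proof of Lemma 2.** Constants here do not depend on $h$ or $n$, and $o(1)$ refers to $h\to\infty$.

#### A.3.1 Stage 1: Deterministic Estimates

Set
$$H=\frac{h(1-\beta_1)}{\sqrt{1-\beta_2}},\qquad a=\tfrac12\log\frac1{\beta_2},\qquad \lambda_t=\frac{h(1-\beta_1)e^{-|b_t|}}{\sqrt{\beta_2v_{t-1}}},\qquad c_t=\Big(1+\frac{\lambda_t^2X_t^2}{H^2}\Big)^{-1/2}.$$
With $\Delta_t=b_{t+1}-b_t$ and $I_t=c_t\lambda_tX_t$, Algorithm 1 reads
$$\Delta_t=\rho c_t\Delta_{t-1}+I_t,\qquad \lambda_{t+1}=c_t\lambda_te^{\,a-(|b_{t+1}|-|b_t|)}.\tag{13}$$
At $t=1$, interpret $\lambda_1=\infty$, $c_1=0$ and $c_1\lambda_1=H/|X_1|$. We have $|I_t|\le\min(\lambda_t,H)$ and $|\Delta_t|\le H/(1-\rho)$. We need three further facts.

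**(F1)** *$c_t\lambda_te^a\ge\bar\lambda_t:=\min(\lambda_t,H\sqrt{e^{2a}-1})$.*

This holds because $c_t\lambda_t\ge\lambda_t/\sqrt{1+\lambda_t^2/H^2}$, and the right side increases with $\lambda_t$.

**(F2)** *If $b_t\ge0$, then $-\Delta_t\le\lambda_t/(1-\beta_1)$.*

Suppose $m_t<0$, and let $s<t$ be the last time with $m_s\ge0$. Then $b_{s+1}\ge\dots\ge b_t\ge0$. So $g_{s+1},\dots,g_t\ge-e^{-b_t}$, and therefore $m_t\ge-e^{-b_t}$. Now use $v_t\ge\beta_2v_{t-1}$.

**(F3)** *Call $t$ dormant if $\lambda_t<\Lambda_0:=a(1-\rho)/4$. A maximal run of dormant times has length at most $CH$, and $\sum\lambda_t\le C\log H$ over it.*

By (F1), the run starts with $\lambda\ge e^{-CH}$. At its $j$th time, $|\Delta_t|\le CH\rho^j+a/4$ and $c_t\ge e^{-a/4}$. So $\log\lambda$ increases by at least $a/2-CH\rho^j$, which bounds the length. After $C\log H$ steps the growth is geometric, which bounds the sum.

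#### A.3.2 Stage 2: Counting Times

Choose $B_1$ so that $b\ge B_0$ surely for $2n$ steps from the start of the block. There the exponent in (13) is $a-\Delta_t$. Below, expectations are conditional on the past at the start of the block.

Let $L=\sqrt{\log H}$ and $\Lambda_1=(1-\beta_1)L^2/2$. Call $t$ *hot* if $\lambda_t>He^L$, and *warm* if $He^{-L}\le\lambda_t\le He^L$. Let $n_{\rm hot}$ and $n_{\rm warm}$ count such times in the block. For $i=0,1$, let $n_i$ count the times with $\lambda_t\ge\Lambda_i$. We claim that
$$\mathbb En_0\le L^C(\mathbb En_{\rm hot}+1),\qquad \mathbb En_1\le C(\mathbb En_{\rm hot}+1),\qquad \mathbb En_{\rm warm}\le1+o(1)(\mathbb En_{\rm hot}+1).\tag{14}$$

*The first two bounds.* By (11) and $\mathsf P_+<1$, there is $\theta>0$ with $\Pr_t(X_t\le-\theta)\ge\theta$. Fix $\Lambda\in\{\Lambda_0,\Lambda_1\}$. Call a non-hot time with $\lambda_t\ge\Lambda$ *ready* if $\Delta_{t-1}\le\max(2a,\theta\Lambda/2)$.

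If such a time is not ready, then (13) gives $\lambda_{t-1}\ge\lambda_te^{\theta\Lambda/4}$. Going back at most $CL^2/\Lambda$ steps therefore reaches a ready time, a hot time, or the start of the block.

From a ready time, consider consecutive draws $X\le-\theta$. Within $O(1)$ steps the displacement becomes nonpositive, while $\lambda$ remains at least $c\Lambda$:

- If $\Delta_{t-1}\le\theta\Lambda/2$, this happens at the first step, by (13) and (F1).
- If $\Delta_{t-1}\le2a$, positive displacements decay at rate $\rho$. By (F1), $\lambda$ stays above $\Lambda e^{-2a/(1-\rho)}$, so the negative draws prevail within $O(1)$ steps.

From then on $\Delta_t\le-\theta e^{-a}\bar\lambda_t$, so
$$\lambda_{t+1}\ge\bar\lambda_t\exp(\theta e^{-a}\bar\lambda_t).$$
Once $\lambda\ge L^3$, the next time is hot. A hot time is thus reached within $J$ steps, where $J=O(\log L)$ for $\Lambda_0$ and $J=O(1)$ for $\Lambda_1$.

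These draws have probability at least $\theta^J$, and each hot time lies within $J$ steps after at most $J$ ready times. So the expected number of ready times is at most $J+J\theta^{-J}\mathbb En_{\rm hot}$. Together with the backward count, this proves the first two bounds.

*The third bound.* If $\lambda_t<\Lambda_1$, then (F2) gives $\lambda_{t+1}\le\Lambda_1e^a\sqrt H<He^{-L}$. It remains to show that, when $\lambda_t\ge\Lambda_1$, time $t+1$ is warm with conditional probability $o(1)$.

Suppose $t$ is not hot, so that $c_t\ge e^{-L}/2$. By (13), a warm successor forces
$$c_t(\rho\Delta_{t-1}+\lambda_tX_t)=\Delta_t=\log(\lambda_t/H)+O(L).$$
If $\lambda_t<He^{-L}$, then $c_t=1-O(e^{-2L})$ and $\Delta_t=O(L^2)$. This confines $X_t$ to a predictable interval of length $O(L/\lambda_t)=O(1/L)$. If $t$ is warm, then $\Delta_t=O(L)$, and the interval has length $O(Le^{2L}/H)$. In both cases (11) applies.

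Suppose $t$ is hot. Call it *regular* if $|X_t|\ge e^{-L/2}$, which has probability $1-o(1)$. At a regular time, $c_t\le e^{-L/2}$ and $H/2\le c_t\lambda_t\le He^{L/2}$. Hence
$$I_t=H(\operatorname{sgn}X_t+o(1)),\qquad \log\lambda_{t+1}=-H(\operatorname{sgn}X_t+o(1)).\tag{15}$$
In particular $t+1$ is not warm. This proves (14).

#### A.3.3 Stage 3: Coasting and Braking

Unrolling (13) gives
$$\sum_{\rm block}\Delta_t=\sum_{\rm block}I_tR_t+O(H),\qquad R_t=\sum_{j\ge0}\rho^jc_{t+1}\cdots c_{t+j}\in\Big[1,\frac1{1-\rho}\Big].$$
The $O(H)$ term accounts for momentum crossing the two ends of the block.

By (F3), the sum of $|I_t|$ over non-hot times is at most
$$Hn_{\rm warm}+He^{-L}n_0+C(n_0+1)\log H.$$
By (14), its expectation is $o(H)\,\mathbb En_{\rm hot}+O(H)$.

Now let $t$ be a regular hot time.

- *Coasting.* If $X_t>0$, then $\lambda_{t+1}\le e^{-H/2}$ by (15). By (F2), $\lambda$ grows by a factor at most $e^{2a}$ in each of the next $\lfloor L\rfloor$ steps. The corresponding factors $c_{t+j}$ are at least $1-H^{-2}$, so $R_t=1/(1-\rho)-o(1)$.
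- *Braking.* If $X_t<0$, then $t+1$ is hot by (15). With probability $1-o(1)$ it is regular, in which case $c_{t+1}=o(1)$ and $R_t=1+o(1)$.

Write $\mathsf P_t=\Pr_t(X_t>0)$. At every hot time we obtain
$$\mathbb E_t[I_tR_t]=H\Big(\frac{\mathsf P_t}{1-\rho}-(1-\mathsf P_t)+o(1)\Big)=H\Big(\frac{\mathsf P_t}{\mathsf P^*}-1+o(1)\Big).$$
Summing over the block,
$$\mathbb E\sum_{\rm block}\Delta_t=H\Big(\mathbb E\sum_{t\text{ hot}}\Big(\frac{\mathsf P_t}{\mathsf P^*}-1\Big)+o(1)\,\mathbb En_{\rm hot}+O(1)\Big).$$
Fix $h$ so large that the $o(1)$ is less than half the gap $|\mathsf P_\pm/\mathsf P^*-1|$ in the case considered. By (F3), $n_0\ge n/(CH)-1$. So (14) forces $\mathbb En_{\rm hot}\to\infty$ as $n\to\infty$, uniformly over the past. Both conclusions follow. □

### A.4 Proofs of Theorem 3 and Corollary 1

Choose a closed ball around $\mathbf w^*$ of radius $2r\le1/2$ on which the relevant condition holds. In the Gaussian case we require the inequalities of Condition 1 with margin $\delta/2$. In that case, also choose $\iota>0$ so that head steps of length at most $\iota$ within the ball change $\log\Sigma$ and both scores by at most $h^2$. In the bounded case take $\iota=1$.

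Freeze the head forever if a proposed step would be longer than $\iota$ or would leave the ball. The modified process satisfies (12), uniformly in $t_0$. In the Gaussian case this follows from Lemma 1, because (4) holds surely and $\Psi_t\ge\delta h/2$. In the bounded case it is the conclusion of the proof of Theorem 2(i). Thus $Z=\sum_t\min(1,e^{-b_t})$ is uniformly tight.

Let $\mathbf e_t=\mathbf w_t-\mathbf w^*$ and $\eta_t=1/(t+t_0)$, and write the proposed step as $\eta_t\mathbf G_t$. Inside the ball, $\mathbb E_t\|\mathbf G_t\|^2\le C$ and
$$\langle\mathbf e_t,\mathbb E_t\mathbf G_t\rangle=-\ell_t+O\big(\min(1,e^{-b_t})\big),\qquad \ell_t=\sum_j\mathbb E[x_j^2]\,w_{t,j}(w_{t,j}+w_j^*)\,e_{t,j}^2\ge c\|\mathbf e_t\|^4.$$
Up to and including the first rejected proposal,
$$\|\mathbf e_n+\eta_n\mathbf G_n\|^2=\|\mathbf e_1\|^2-2\sum_{t\le n}\eta_t\ell_t+O(Z/t_0)+\mathcal M_n+\sum_{t\le n}\eta_t^2\|\mathbf G_t\|^2,\tag{16}$$
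where $\mathcal M$ is a martingale. Doob's inequality gives $\mathbb E\sup_n\mathcal M_n^2\le C/t_0$. The last series has mean at most $C/t_0$, and it also bounds every squared step. So with probability tending to one as $t_0\to\infty$, no proposal is ever rejected.

On that event, the last three terms of (16) converge almost surely. Hence $\sum_t\eta_t\ell_t<\infty$ and $\|\mathbf e_t\|$ converges. Since $\sum_t\eta_t=\infty$, the limit is zero. This proves Theorem 3.

For the corollary, the prediction on a test input satisfies
$$\hat y-\mathbf x^\top(\mathbf w^*)^{\odot2}=\mathbf x^\top\big(\mathbf w_t^{\odot2}-(\mathbf w^*)^{\odot2}\big)+q_t(\mathbf x,\mathbf z')\,(\mathbf z'-\mathbf x)^\top\mathbf w_t^{\odot2}.$$
Since $b_t\to\infty$ and $\mathbf u_t$ is bounded, $q_t(\mathbf x,\mathbf z')\to0$ pointwise. Both terms tend to zero in $L^2$ by dominated convergence, so the test risk tends to $\sigma^2/2$. □
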